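\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newenvironment{pf}{\par\noindent{\bf Proof: }}{\hfill$\diamond$\par\medskip}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\real}{\mathbb{R}}

\begin{document}

\title{Safe Robot Dynamics on Graphs\\ Without Stopping at Junctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what a single time-invariant vector field can achieve for a fleet of
labeled point vehicles on a finite connected graph when a vehicle on a junction
must have nonzero speed. Ghrist and Koditschek imposed this condition to define
vector fields for two vehicles on a Y-graph. For every graph with a junction,
every fleet size, and every goal lying in the interiors of edges, we determine
whether such a field can bring almost every configuration safely to the goal.
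It always can, unless the graph is 2-connected apart from at most one dead-end
edge at each vertex. On those graphs it can exactly when the vehicles not bound
for dead ends can be given consistently oriented cycles through their goals,
with at most two vehicles to a cycle. In particular, a 2-connected graph with
junctions has a largest navigable fleet: twice the maximum number of directed
cycles in an orientation.
\end{abstract}

\section{Introduction}

A junction is a resource shared by several routes, and it is natural to demand
that no vehicle stop on one. For a path planner this demand costs nothing, since
a vehicle can wait just short of the junction. A reactive controller is in a
different position. It must respond continuously to every configuration of the
fleet, and its choice of an outgoing edge cannot vary continuously unless the
vehicle's speed passes through zero.

This paper works out the consequences. They depend on the global topology of the
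network, and in an unexpected direction: a junction can react to other vehicles
only if it \emph{separates} the graph. On a tree with a junction, a fleet of any
size can be steered to any goal. On the theta graph, with two junctions joined
by three edges, five vehicles cannot be steered to any goal at all.

\subsection{Setting: AGV's That Keep the Junctions Clear}

Ghrist and Koditschek \cite{GK} proposed controlling automated guided vehicles
(AGV's) on a network of wires by vector fields on the configuration space. That
space is not a manifold, and their Appendix~A gives a criterion for a field to
generate a semiflow on it: a vehicle at a junction has nonzero speed, with the
field pointing away from the junction along one edge and toward it along the
others. For two vehicles on the Y-graph they construct a circulating flow and,
using \cite{KR}, navigation functions for goals on distinct edges. We take their
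criterion as a traffic rule and ask which goals it permits on other graphs and
for larger fleets. To our knowledge this question has not been raised before.

Later work on these spaces has mainly concerned their topology
\cite{Abrams,Ghrist} and path planning \cite{Farber}. The spaces are connected
as soon as there is a junction, so a safe path to the goal always exists. In
discrete pebble motion \cite{Wilson,KMS} a fleet can be too large because it
leaves too few vacant vertices. Our vehicles are points, and the limit found
here has nothing to do with crowding. One-way layouts have been used as a design
choice from Robbins \cite{Robbins} to current work on robot fleets
\cite{Zhang,OpenRing}; here the dynamics force them. Finally, Zhu and Lin
\cite{ZhuLin} compute memoryless policies that reach a goal from every start for
agents with limited sensors. Our controller senses everything, but continuity
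limits what it can use.

\subsection{Contributions of the Paper}

In \S\ref{sec:notation} we define \emph{clearing} semiflows and state
Theorem~\ref{thm:main}, which classifies the goals in edge interiors that admit
a clearing navigation function. In \S\ref{sec:tables} we reduce the problem to a
finite one about routing tables. The reduction shows that our impossibility
results hold for all clearing semiflows, gradient or not.

In \S\ref{sec:tight} we solve the finite problem on the exceptional graphs and
compute the capacity of a 2-connected network. The same bound restricts limit
cycles. In \S\ref{sec:other} we construct tables for all goals on all other
graphs. Appendix~\ref{app} turns each successful table into a piecewise smooth
navigation function. Throughout, the controller is one time-invariant semiflow;
the obstructions do not apply to hybrid controllers that switch among fields.

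\section{Notation and Background}\label{sec:notation}

\subsection{Graph Topology}

Let $\Gamma$ be a finite connected graph with edges of unit length and path
metric $d$. Loops and parallel edges are allowed. We erase vertices of valence
two, so each vertex is a \emph{tip} (valence one) or a \emph{junction} (valence
at least three). We always assume that there is a junction. An edge ending at a
tip is a \emph{spur}. The \emph{branches} at a junction $v$ are the components
of $\Gamma-v$. A branch is a spur, is a loop, or contains a junction.

A graph is \emph{2-connected} if it is connected, has at least two vertices, and
has no loop, bridge, or cut vertex. We call $\Gamma$ \emph{tight} if it consists
of a 2-connected graph, its \emph{core}, with at most one spur attached at each
vertex. All cycles are simple; two parallel edges form a cycle.

The configuration space of $N\geq1$ vehicles is $\Cs=\Gamma^N-\Delta$, where
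$\Delta$ is the set on which two coordinates agree. We use three known facts.
\begin{description}
\item[(F1)] The configuration space of any number of labeled points on a
connected graph with a junction is path connected \cite[Lemma 10.1]{Farber}.
\item[(F2)] A connected graph without bridges has a strongly connected
orientation \cite{Robbins}.
\item[(F3)] Given an edge $st$ of a 2-connected graph, the vertices can be
ordered with $s$ first and $t$ last so that every other vertex has both an
earlier and a later neighbor \cite{LEC}.
\end{description}

As in \cite{Ghrist}, we cut $\Cs$ along the \emph{walls}
$W_{i,v}=\{x\in\Cs:x_i=v\}$, where $v$ is a junction. The components of the
complement are open sets, called \emph{chambers}. A chamber is specified by its
\emph{state}: the ordered list of vehicles on each edge.

A \emph{goal} is a point $g\in\Cs$ with each $g_i$ interior to an edge. Vehicle
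$i$ is a \emph{docking} vehicle if $g_i$ lies on a spur. It is \emph{parked} if
it is on that spur and the vehicles between it and the tip are the same, and in
the same order, as in $g$. Those vehicles are then parked too.

\subsection{Clearing Semiflows}

A continuous semiflow $\varphi:[0,\infty)\times\Cs\to\Cs$ is \emph{clearing} if
every point of every wall $W_{i,v}$ has a neighborhood $U$ in $W_{i,v}$ and an
$\epsilon>0$ such that
\[
\varphi_t(U)\cap W_{i,v}=\emptyset\qquad\text{for }0<t\leq\epsilon .
\]
The semiflow of a field that is smooth on closed cells and satisfies the
criterion of \cite{GK} along the walls is clearing, because the speed of a
departing vehicle is locally bounded below. Vehicles remain free to stop or
reverse inside edges.

Call a continuous function $\Phi:\Cs\to\real$ \emph{admissible} if
\begin{enumerate}
\item its sublevel sets are compact;
\item it is $C^\infty$ on each product of closed edges, away from $\Delta$; and
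\item whenever $x_i$ is a vertex, the derivative of $\Phi$ as $x_i$ leaves that
vertex at unit speed is $-1$ along one half-edge and $+1$ along all the others.
\end{enumerate}
It is a \emph{navigation function} for $g$ if, in addition, it has finitely many
critical points, all nondegenerate, and $g$ is its only local minimum. We then
call $g$ \emph{navigable}. By Lemma~\ref{lem:gradient}, the field $-\nabla\Phi$
generates a clearing semiflow that carries all but a set of measure zero to $g$.
The diagonal is repelling, since $\Phi\to\infty$ there and has no critical
points nearby.

\begin{thm}\label{thm:main}
Let $\Gamma$ be a finite connected graph with a junction, and let $g$ be a goal
for any number of vehicles.
\begin{enumerate}
\item[(a)] If $\Gamma$ is not tight, then $g$ is navigable.
\item[(b)] If $\Gamma$ is tight, then $g$ is navigable if and only if one can
orient the core and assign to each non-docking vehicle $i$ a directed cycle
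through $g_i$, with no cycle assigned to more than two vehicles.
\end{enumerate}
\end{thm}

\section{Routing Tables}\label{sec:tables}

The wall $W_{i,v}$ is the configuration space of the other vehicles on
$\Gamma-v$. By (F1), one of its components is specified by the set of vehicles
in each branch at $v$, together with their order on those branches that are
spurs or loops. We call this information the \emph{view} from $v$.

A \emph{table} assigns to each vehicle, junction, and view a half-edge at that
junction, called the \emph{exit}. It defines \emph{moves} between states as
follows. Suppose that $i$ is the vehicle on its edge nearest to an end $h$ of
that edge, that $h$ is at a junction, and that the exit for $i$ there is
$h'\neq h$. Then $i$ may be transferred to the edge of $h'$, where it becomes
the vehicle nearest to $h'$. The table \emph{solves} $g$ if from every state
some sequence of moves leads to the state of $g$. We are free to choose which
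vehicle moves next, but not where it goes.

\begin{thm}\label{thm:tables}
For a goal $g$, the following are equivalent.
\begin{enumerate}
\item[(i)] $g$ is navigable.
\item[(ii)] There is a clearing semiflow under which every chamber contains a
point whose orbit visits the chamber of $g$.
\item[(iii)] Some table solves $g$.
\end{enumerate}
\end{thm}

\begin{pf}
Appendix~\ref{app} proves (iii)$\Rightarrow$(i)$\Rightarrow$(ii). Assume (ii).
At a point of $W_{i,v}$, take $U$ connected, and take $U$ and $\epsilon$ so
small that vehicle $i$ stays within $1/4$ of $v$. Its position maps the
connected set $(0,\epsilon]\times U$ into a punctured neighborhood of $v$, hence
into a single half-edge. The half-edge of departure is thus locally constant on
$W_{i,v}$, so it depends only on the view. This defines a table.

An orbit meets the walls finitely often in a bounded time interval. Otherwise
its visits to some wall would accumulate at another visit, and two of them would
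lie in the corresponding $U$ less than $\epsilon$ apart in time. At each visit,
a vehicle on a junction either returns along the half-edge by which it came or
makes a move. If several vehicles are on junctions at once, their moves may be
performed one at a time: a vehicle crossing a junction $w\neq v$ stays in the
branch at $v$ that contains $w$, so the view from $v$ is unchanged. Hence an
orbit from one chamber to another yields a sequence of moves, and (iii) follows.
\end{pf}

Two remarks in \cite{GK} can be compared with this proof. First, each ``fin'' of
the configuration space of two vehicles on the Y-graph borders only one
component of one wall. A clearing semiflow cannot both enter and leave it, so
the cycles through the fins suggested in \cite[\S4.1]{GK} need semiflows that
are not clearing. Second, in the circulating flow a vehicle's exit depends on
which edge the other occupies. A single clearing semiflow cannot reproduce this
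at a junction that fails to separate the graph.

\section{Tight Graphs}\label{sec:tight}

On a tight graph, the view from $v$ is determined by the ordered contents of the
spur at $v$. If there is no spur, there is only one view. We prove the two
directions of Theorem~\ref{thm:main}(b) in turn.

\subsection{Forced One-Way Routes}

\begin{prop}\label{prop:nec}
If $\Gamma$ is tight and a table solves $g$, then there are cycles as in
Theorem~\ref{thm:main}(b).
\end{prop}

\begin{pf}
With at most two non-docking vehicles, (F2) provides the cycles. Assume there
are at least three.

A vehicle that moves into a spur never leaves it, since it would have the same
view on leaving as it had on entering. The goal is reachable from a state with
empty spurs, so the table must send each docking vehicle into its spur when this
parks it. Thus parked vehicles cannot move.

Consider the states in which all docking vehicles are parked and the others are
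in the core. In these states a non-docking vehicle $i$ has a fixed exit $o_i(v)$
at each junction $v$. This exit is not a spur, or $i$ could be trapped there. So
this set of states is closed under moves, and we work within it.

\emph{No edge $e=uv$ has $o_i(u)=o_j(v)=e$ with $i\neq j$.} Suppose otherwise,
and place $i$ and $j$ on $e$ with $i$ nearer to $u$. Neither can ever leave. A
third vehicle placed between them stays between them, and one placed elsewhere
never gets between them. These two states cannot both lead to the goal.

Call $i$ \emph{sedentary} if $o_i(u)=o_i(v)=e$ for some edge $e=uv$. Once on
$e$, such a vehicle never moves, so $e$ contains $g_i$. By the previous
paragraph, $e$ is not an exit for any other vehicle; call it the \emph{private
edge} of $i$. Every other edge that is used as an exit is used from one end
only. Directing it away from that end gives a digraph $D$ on the junctions.

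A vehicle $i$ placed on $o_i(w)$ can only follow the walk from $w$ prescribed by
$o_i$. For every $w$, this walk must therefore reach the edge of $g_i$. If $i$
is sedentary, it follows that every vertex has a path in $D$ to an end of the
private edge of $i$. If not, each such walk ends in a directed cycle of $D$,
which must contain $g_i$. Distinct cycles of $o_i$ are disjoint, so there is
just one, $C_i$, and it is reachable from every vertex.

No three vehicles have the same cycle $C_i$. If they did and were placed on it,
moves would preserve their cyclic order, and only one of the two cyclic orders
agrees with $g$.

It remains to give cycles to the sedentary vehicles. Let $K$ be a strongly
connected component of $D$ that no edge of $D$ leaves; it may be a single
vertex. Then $K$ contains every $C_i$ and an end of every private edge. Contract
$K$ to a point in the core and orient the quotient by (F2). Each private edge
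lies on a directed cycle of the quotient. That cycle contains at most two
private edges, since all private edges meet the contracted point. Closing it up
by a directed path in $K$ gives a directed cycle of the core, which we assign to
the owner of the edge. These new cycles do not lie in $K$, so they differ from
the $C_i$, and each is assigned at most twice.
\end{pf}

\subsection{Overtaking}

Suppose some edges are directed and that no exit enters a directed edge at its
head. Then the front vehicle on a directed edge can always move. Hence any
vehicle on such an edge can be \emph{advanced} through its head, by first moving
the vehicles ahead of it.

\begin{prop}\label{prop:suff}
If $\Gamma$ is tight and there are cycles $C_i$ as in
Theorem~\ref{thm:main}(b), then some table solves $g$.
\end{prop}

\begin{pf}
Each component of $\bigcup C_i$ is strongly connected. Contracting the
components and applying (F2), we obtain a strongly connected orientation of the
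core in which the $C_i$ are directed. Let a non-docking vehicle follow shortest
directed paths to its cycle, and then follow the cycle. Let a docking vehicle
follow shortest directed paths to the junction of its spur. There it enters the
spur if this parks it, and otherwise takes an outgoing edge of the core.

From any state, move all unparked vehicles out of the spurs. Advance the docking
vehicles into their spurs, those nearest the tips first. Then advance the others
onto their cycles. We are now in the set $\Omega$ of states in which every
vehicle is parked or on its cycle. This set is closed under moves and contains
the goal state.

In a state of $\Omega$, each occupied edge of the core accounts for one outgoing
move, made by its front vehicle. It also accounts for one incoming move from
$\Omega$, made by its rear vehicle. (This balance is familiar from closed
queueing networks \cite{Kelly}.) A finite digraph with equal in- and out-degree
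at every vertex is a union of directed cycles. Hence reachability is an
equivalence relation on $\Omega$.

Suppose $i$ is immediately ahead of $j$ on an edge and $C_i\neq C_j$. We claim
that exchanging them gives an equivalent state. Advance them together, moving
$j$ immediately after each move of $i$, until they have passed a junction where
their cycles diverge. Starting from the exchanged state, make the same moves but
with $j$ leading. The two sequences end in the same state, which proves the
claim.

By such exchanges, the vehicles of one cycle can be advanced past all others,
without changing the edges or the mutual order of the vehicles of any other
cycle. One or two vehicles alone on a directed cycle can be brought to any
arrangement on it. So we can match the goal state for each cycle separately, and
further exchanges complete the task.
\end{pf}

\subsection{The Capacity of a Network}

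Let $c(\Gamma)$ be the largest number of directed cycles in an orientation of
$\Gamma$.

\begin{cor}\label{cor:capacity}
Let $\Gamma$ be 2-connected, with all vertices junctions. Some goal for $N$
vehicles is navigable if and only if $N\leq2c(\Gamma)$. If $N>2c(\Gamma)$, then
no clearing semiflow has a rest point or periodic orbit that is the
$\omega$-limit set of a dense set of initial conditions.
\end{cor}

\begin{pf}
There are no docking vehicles, and we may choose the goals on the cycles, so the
first statement follows from Theorem~\ref{thm:main}(b). A rest point or periodic
orbit of a clearing semiflow meets some chamber. Every orbit having it as
$\omega$-limit set visits that chamber. If such orbits were dense,
Theorem~\ref{thm:tables} would make the goals in that chamber navigable.
\end{pf}

The capacity of the theta graph is thus four, and that of $K_4$ is six. For
another example, take a circular track with spurs at two or more distinct
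points, one spur at each. A goal is navigable exactly when it leaves at most two
vehicles on the circle. The spurs are useless as passing places.

\section{Tables for All Other Graphs}\label{sec:other}

We now prove Theorem~\ref{thm:main}(a). Suppose first that $\Gamma$ has a single
junction. By (F1), every state can be taken to the goal state by finitely many
unrestricted passages through the junction; call the least such number its
distance. A view determines the state of all the other vehicles, so we may
choose each exit to minimize the distance of the resulting state. From every
state but the goal, some move then lowers the distance. This table solves $g$.

From now on $\Gamma$ has at least two junctions and is not tight. Then
\emph{some junction $r$ has at least three branches, or has two branches neither
of which is a spur}. For otherwise each junction would have one branch
containing all the other junctions, at most one spur, and nothing else. There
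would be no loops. Every bridge would be a spur, since the ends of any other
bridge would have valence at most two. Deleting the spurs would leave a
2-connected graph.

\subsection{One-Way Blocks}

A \emph{block} is a bridge, a loop, or a maximal 2-connected subgraph. The last
two kinds are \emph{cyclic}. The blocks containing a junction correspond
one-to-one with the branches there. The \emph{root} of a block is its vertex
nearest to $r$. Let $a_i$ be the root of the block containing $g_i$.

Orient each cyclic block so that exactly one of its edges enters the root, every
directed cycle passes through the root, and every edge lies on a directed cycle.
For a loop this is trivial. Otherwise apply (F3) with $s$ the root, and direct
every edge forward except the chosen edge $st$.

For each cyclic block $B$ and vertex $u$ of $B$, fix an outgoing edge at every
vertex of $B$ so that following these edges always leads to $u$. A vehicle $i$
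with $g_i\notin B$ uses this choice, with $u$ the vertex of $B$ nearest to
$a_i$. A vehicle with $g_i\in B$ uses any choice that contains a directed cycle
through $g_i$; this always leads to the root $a_i$.

To \emph{send} a vehicle into a block, or into the corresponding branch, means
to take as its exit the bridge itself or the vehicle's chosen outgoing edge. All
our exits have this form, so vehicles in cyclic blocks can always be advanced.
Ties in the rules below are broken in any fixed way.

\subsection{Right of Way}

The vertices and bridges of $\Gamma$ form a forest. We call its components
\emph{trees}; some may be single vertices. A cyclic block meets a tree in at
most one vertex. For a non-docking vehicle $i$, let $Z_i$ be the tree containing
$a_i$, and say that $i$ is \emph{home} if it lies in a block that meets $Z_i$.
The non-docking vehicles with $Z_i=T$ form the \emph{team} of $T$. For a docking
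vehicle, let $Z_i=\{a_i\}$.

Vehicle $k$ is \emph{astray} at a junction $w$ in either of two cases:
\begin{itemize}
\item $w\notin Z_k$, and $k$ is not in the branch at $w$ containing $Z_k$;
\item $k$ is docking, $w=a_k$, and $k$ is not parked.
\end{itemize}
A vehicle at $w$ itself is in no branch and is not parked. The view from $w$
determines who is astray there.

A vehicle \emph{yields to} $k$ at $w$ as follows. It is sent into a cyclic block
at $w$ if there is one. Otherwise there are at least three bridges at $w$, and
it is sent into one whose branch contains neither $k$ nor $g_k$.

Rank the vehicles so that, among those docking on the same spur, the ones nearer
the tip in $g$ come first. The exit for $i$ at $w$ is given by the first of the
following rules that applies.
\begin{description}
\item[(R1)] If $w\neq a_i$ and the block at $w$ leading toward $a_i$ is cyclic,
send $i$ into it.
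\item[(R2)] If some vehicle is astray at $w$, let $k$ be the first. If $i=k$,
send it into the branch containing $g_k$, unless that branch is its spur and it
would not be parked there. In every other case $i$ yields to $k$.
\item[(R3)] Now $i$ belongs to the team of the tree containing $w$. Use the team
rule of \S\ref{sec:pilot}.
\end{description}

\begin{lem}\label{lem:home}
A vehicle that is home stays home. From every state, one can reach a state in
which all docking vehicles are parked and all others are home.
\end{lem}

\begin{pf}
Let $j$ be home and move through $w$. If $w\in Z_j$, every exit leaves it home.
If $w\notin Z_j$, its block is cyclic and leads from $w$ toward $a_j$, so (R1)
keeps it in that block.

Suppose the vehicles ranked before $k$ are parked or home. None of them is
astray anywhere, except possibly at a junction that it is passing under (R1).
Therefore:
\begin{quote}
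$(*)$ At a junction where $k$ is astray, every other vehicle that we move is
sent into a cyclic block, or into a bridge whose branch contains neither $k$ nor
$g_k$.
\end{quote}
We shall not need to move the earlier parked vehicles, since by the ranking none
of them lies between $k$ and the junction of a spur.

If the block containing $k$ misses $Z_k$, let $w$ be its vertex nearest to
$Z_k$. Then $k$ is astray at $w$. We can bring $k$ to $w$: in a cyclic block it
advances by (R1), and on a bridge the vehicles in its way leave by $(*)$. At $w$
it is sent into the next block toward $Z_k$. Repeating this brings $k$ into a
block that meets $Z_k$. If $k$ is not docking, it is now home.

Let $k$ be docking and not parked, so that it is astray at $a_k$. Move out of
its spur every vehicle except those that belong between $g_k$ and the tip. This
is possible by $(*)$ and, for $k$ itself, by (R2). Then bring $k$ to $a_k$ as
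before. By $(*)$ nobody enters the spur in the meantime, so $k$ enters and is
parked.
\end{pf}

We now leave the parked vehicles where they are and ignore them. Rule (R2) never
applies again. We bring the teams to their goals one at a time, in order of
decreasing distance of their trees from $r$.

The goals of the team of $T$ lie on bridges of $T$ and in cyclic blocks rooted
on $T$. Apart from $T$, these blocks meet only trees farther from $r$, whose
teams are already at their goals elsewhere. So when $T$ is treated these blocks
contain only its own team, and no later team disturbs them. The only other block
that can meet $T$ is a cyclic block leading from $T$ toward $r$. It may contain
members of untreated teams, which we move whenever they are in the way. They
pass its vertex on $T$ by (R1), and the team rule ignores them. It therefore
suffices to treat a single team.

\subsection{Sorting with a Pilot}\label{sec:pilot}

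Let the team of $T$ have $n$ members. If $n=1$, always send the vehicle into the
branch containing its goal. Assume $n\geq2$; ``vehicle'' now means a member of
the team.

The difficulty is that no junction can tell whether the vehicles on an inner
bridge or in a 2-connected block are correctly ordered. We therefore let one
vehicle, the \emph{pilot}, drive all the others back to a hub, from which they
are dispatched in order. Like the pilotman of a single-track railway, it sets
the direction of traffic by its own position.

Choose a block $E$, a \emph{hub} $v$, and a division of the branches at $v$ into
two sets with unions $Q$ and $R$, as follows.
\begin{description}
\item[Case A.] Some goal of the team lies in a cyclic block $E$. Let $v$ be its
root, $Q$ the branch corresponding to $E$, and $R$ the rest.
\item[Case B.] All goals of the team lie on bridges; none of these is a spur.
Choose a bridge $E$ carrying a goal, and an end $v$ of $E$, so that the branch
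$R$ corresponding to $E$ contains all the goals. Let $Q$ be the rest.
\end{description}
The \emph{lower} branches at $v$ are those in $R$. At a junction
$w\in T\cap R$ they are those not containing $v$. A vehicle in a lower branch at
$w$ is \emph{below} $w$.

At each of these junctions there is a lower branch, and \emph{a spur is never
the only one}. For $w\neq v$ this holds because just one edge at $w$ leads
toward $v$. For $v$ in Case B it holds because $E$ is not a spur. For $v$ in
Case A it follows from the choice of $r$ if $v=r$; otherwise the branch
containing $r$ is lower and is not a spur. Fix a \emph{default} lower branch at
each of these junctions.

Each vehicle has an \emph{outbound path} from $v$ to its goal, running along $T$
and then possibly along its directed cycle. Every directed cycle in a block
passes through the root, so the relation ``comes before on an outbound path''
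has no cycles. We can thus list the vehicles so that no outbound path passes the
goal of an earlier vehicle. Number those with goals in $R$ as $1,\dots,m$, in
the order of this list.

In Case B we have $m=n$, and the goal of vehicle $n$ is on $E$. In Case A the
remaining vehicles have goals in $E$. Call them $q_1,\dots,q_{n-m}$, in the
order of the list. Following default branches from $v$ leads along bridges to a
first cyclic block or spur. In these two cases, respectively, number them so
that
\begin{equation}\label{eq:number}
(q_1,q_2,\dots)=(m+1,m+2,\dots,n)
\quad\text{or}\quad(m+1,n,n-1,\dots,m+2).
\end{equation}
In all cases the pilot is vehicle $n$.

\paragraph{The team rule.}
A vehicle other than the pilot goes \emph{down} at $w$ by entering the lower
branch containing its goal, or the default branch if there is no such branch.
The pilot goes \emph{down} by finding the branch that holds the lowest-numbered
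vehicle below $w$. It enters that branch if it is not a spur, and some other
lower branch if it is.
\begin{itemize}
\item At $w\in T\cap Q$, every vehicle is sent toward $v$.
\item At $w\in T\cap R$, going \emph{up} means being sent toward $v$. The pilot
goes up if nobody is below $w$. Any other vehicle goes up if the pilot is below
$w$. Otherwise they go down.
\item At $v$, let $S$ be the set of vehicles in $R$, not counting the one at
$v$. Put
\[
\nu(S)=\begin{cases}
k+1&\text{if }S=\{1,\dots,k\}\text{ with }0\leq k<n,\\
n&\text{otherwise.}\end{cases}
\]
Vehicle $\nu(S)$ goes down. Any other vehicle goes \emph{up} into $Q$: in Case A
it is sent into $E$, and in Case B it yields to $\nu(S)$.
\end{itemize}
These rules depend only on the view. Since $n\geq2$, the pilot goes down only
when somebody is below. When the pilot is in $R$, all other vehicles go up at
$v$.

When the pilot is in $Q$, so is $\nu(S)$, and we can bring $\nu(S)$ through $v$
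without any other vehicle entering $R$. In Case A we advance it around $E$. In
Case B the vehicles in its way proceed toward $v$, and there they yield. We say
that we \emph{call} $\nu(S)$.

\begin{lem}\label{lem:sweep}
Suppose the pilot is in a lower branch $L$ at $w$. There is a sequence of moves,
called a \emph{sweep}, that ends with the pilot moving through $w$, sends no
other vehicle down at $w$, and empties every lower spur at $w$ other than $L$.
If the pilot has just gone down at $w$, the sweep brings up the lowest-numbered
vehicle below $w$. For $w\neq v$, repeated sweeps bring up everything below $w$,
the pilot last.
\end{lem}

\begin{pf}
Induct on the number of junctions of $T$ below $w$. First move up the vehicles
in the other lower spurs. Then there are three cases.

If $L$ is a spur, move up the vehicles between the pilot and $w$. The pilot is
sent into a spur only on account of a vehicle in a different spur. So its exit
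is not $L$, and it can move through $w$.

If $L$ begins with a cyclic block, advance the pilot through $w$. Any vehicle
pushed through $w$ goes up. If the pilot has just entered $L$, first advance all
other vehicles in $L$ through $w$. They are all in this block, being home. Their
routes to $w$ never bring them behind the pilot, which is on an edge leaving
$w$, so the pilot need not move until $L$ is otherwise empty.

If $L$ begins with a bridge $ww'$, where $w'$ is a junction, proceed as follows.
If the pilot is on the bridge, move down at $w'$ the vehicles between it and
$w'$, and let it follow if anybody is then below $w'$. If the pilot is now below
$w'$, apply the induction hypothesis at $w'$. Everything in $L$ is then on the
bridge, with the pilot nearest to $w'$. Move the others up through $w$. As $L$
and the lower spurs hold no other vehicle, the pilot's exit is not $L$, and it
can move through $w$.

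If the pilot had just gone down, the lowest-numbered vehicle was either in
another spur, or in $L$ with $L$ not a spur. In both cases it has come up. So
every sweep after the first reduces the number of vehicles below $w$, which
gives the last assertion.
\end{pf}

\begin{lem}\label{lem:empty}
If the pilot has just been called, repeated sweeps at $v$ empty $R$, the pilot
leaving last. From any state with the team home, the whole team can be brought
into $Q$.
\end{lem}

\begin{pf}
After the first sweep, vehicle $1$ is not in $R$. From then on $\nu(S)=n$ for
every nonempty $S$ that occurs, so the pilot keeps going down until nobody else
is in $R$.

In general, if the pilot is in $R$, sweep until it goes up at $v$. This happens
at the latest when $S=\emptyset$. If $R$ is still occupied, make calls until the
pilot has been called, and apply the first assertion.
\end{pf}

The next proposition, with Lemma~\ref{lem:home} and Theorem~\ref{thm:tables},
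completes the proof of Theorem~\ref{thm:main}.

\begin{prop}
The team can be brought to its goal state.
\end{prop}

\begin{pf}
Bring the team into $Q$. In Case B, call $1,\dots,n$ in turn, and take each
along its outbound path as soon as it is called. The rules permit this while the
pilot is in $Q$, and no earlier vehicle is in the way. The pilot comes last and
stops on $E$.

In Case A, advance all vehicles onto the unique edge of $E$ that enters $v$.
From now on, advance any vehicle entering $E$ onto that edge at once. Thus $E$
behaves as a first-in, first-out queue.

We use one round trip to order the $q_j$. Call $1,\dots,n$, moving each only
through $v$, and empty $R$ by the sweeps constructed above. The vehicles
$m+1,\dots,n-1$ obey identical rules in $R$. They descend through the default
branches, passing each junction before the pilot does, until they reach a cyclic
block or a spur. They then return along the same bridges. Their order is
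preserved on every edge that they traverse from end to end. In a spur it is
reversed, since all of them enter before any leaves. The pilot returns last. By
(\ref{eq:number}), the $q_j$ therefore join the queue in the cyclic order
$q_1,\dots,q_{n-m}$.

Now call $1,\dots,m$, taking each to its goal. The calls rotate the queue, so
the $q_j$ continue to enter $E$ in the same cyclic order. Consider the last time
$q_1$ enters $E$, either in the round trip or during these calls. None of
$1,\dots,m$ enters $E$ after that time: it would be behind $q_1$ in the queue,
and calling it would make $q_1$ enter again.

Modify the sequence of moves from that time on. Whenever a $q_j$ enters $E$,
beginning with $q_1$, take it along its outbound path to its goal instead of to
the back of the queue. These vehicles enter in the order of the list, so they do
not obstruct each other or the vehicles still waiting. Once $1,\dots,m$ are in
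place, send the remaining $q_j$ through $v$ to their goals, in turn. They all go
up into $E$, because $\nu(\{1,\dots,m\})=m+1=q_1$.
\end{pf}

\section{Future Directions}

Corollary~\ref{cor:capacity} gives a topological reason for the hybrid
controllers favored in \cite{GK}: beyond a definite fleet size, no single field
can both keep the junctions of a 2-connected network clear and organize the
fleet. It would be useful to know how many discrete modes are needed as the
fleet grows.

Our tables make no attempt at efficiency, and they rely on an edge holding
arbitrarily many vehicles. Bounds on the number of junction crossings, and a
version for vehicles of positive length, remain open here. So does the
computational complexity of the condition in Theorem~\ref{thm:main}(b).

\appendix

\section{Navigation Functions from Tables}\label{app}

We first check that navigation functions have the stated dynamics. The local
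argument is that of \cite[Appendix A]{GK}, applied to several vehicles at once.

\begin{lem}\label{lem:gradient}
If $\Phi$ is a navigation function for $g$, then $-\nabla\Phi$ generates a
clearing semiflow on $\Cs$ under which almost every orbit converges to $g$.
\end{lem}

\begin{pf}
Fix $x\in\Cs$. For each vehicle at a junction, join the half-edge with
derivative $-1$ to one of the others to form a short interval. With short
intervals about the remaining vehicles, this gives a box in $\real^N$. On the
box, $\nabla\Phi$ is continuous and piecewise smooth, hence Lipschitz. At a tip,
$-\nabla\Phi$ points into the box. Finitely many such closed boxes cover a
neighborhood of $x$. Their forward orbits agree on overlaps for a short time,
because a vehicle on its outgoing half-edge moves away from the junction. This
gives a continuous local semiflow, which is clearing. It is defined for all
positive time because sublevel sets are compact.

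Since $\Phi$ decreases strictly except at its finitely many critical points,
each orbit converges to one of them. The local stable manifolds of those other
than $g$ have measure zero. The short-time maps are bi-Lipschitz on each box, so
the preimages of these manifolds under $\varphi_1,\varphi_2,\dots$ also have
measure zero.
\end{pf}

The next lemma is an elementary substitute for the cancellation of minima in
Morse theory. It can be applied inside one chamber, without touching the walls.

\begin{lem}\label{lem:drain}
Let $\Phi$ be a Morse function with finitely many critical points on a convex
open set $O\subset\real^N$. Let $z$ be a local minimum, and suppose
$\Phi(y)<\Phi(z)$ for some $y\in O$. For each $\epsilon>0$ there is a Morse
function $\Phi'\leq\Phi+\epsilon$, equal to $\Phi$ off a compact set, such that
$z$ is not a local minimum of $\Phi'$, and $\Phi'=\Phi$ near every local minimum
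of $\Phi'$.
\end{lem}

\begin{pf}
Take affine coordinates $(t,u)\in\real\times\real^{N-1}$ with $z=(0,0)$ and
$y=(1,0)$. For small $a>0$, the cylinder $P=[-a,1]\times\{|u|\leq a\}$ lies in
$O$. Choose a smooth $h$ with $h'<0$, $h(-a)>\max_P\Phi$, and
$\Phi(z)>h(0)>h(1)>\Phi(y)$. For large $K$, the function $f=h(t)+K|u|^2$ exceeds
$\Phi$ on $\partial P$. It has no critical points. After adding a small constant
to $h$, no critical point of $\Phi$ lies on $\{\Phi=f\}$.

We smooth $\min(\Phi,f)$. Let $\theta$ be smooth and even, with
$\theta(s)=|s|/2$ for $|s|\geq1$ and $\theta''>0$ on $(-1,1)$. On $P$ put
\[
\Phi'=\tfrac12(\Phi+f)-\eta\,\theta\bigl((\Phi-f)/\eta\bigr)\leq\min(\Phi,f).
\]
Equality holds off the strip $\{|\Phi-f|\leq\eta\}$. For small $\eta>0$ we thus
have $\Phi'=f$ near $z$ and $\Phi'=\Phi$ near $\partial P$. Extend $\Phi'$ by
$\Phi$.

On the strip, $|\nabla\Phi|$ and $|\nabla f|$ lie between positive constants
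independent of small $\eta$. Also
$\nabla\Phi'=\mu\nabla\Phi+(1-\mu)\nabla f$, where
$\mu=\frac12-\theta'\in[0,1]$. At a critical point in the strip, the two
gradients are therefore opposite in direction and $\mu$ is bounded away from $0$
and $1$. So $\theta''$ and $|\nabla(\Phi-f)|$ are bounded below there. The
Hessian is
\[
\mu\,\nabla^2\Phi+(1-\mu)\nabla^2f
-\eta^{-1}\theta''\,\nabla(\Phi-f)\otimes\nabla(\Phi-f),
\]
which has a negative eigenvalue when $\eta$ is small. A $C^2$-small perturbation
supported near these critical points makes $\Phi'$ Morse and creates no local
minimum.
\end{pf}

\begin{prop}
If a table solves $g$, then $g$ is navigable.
\end{prop}

\begin{pf}
\emph{Step 1: an admissible function.}
Let $\sigma:\Gamma\to\Gamma$ act on each edge by $s\mapsto\sin^2(\pi s/2)$. Let
$\chi\geq0$ be smooth on $(0,\infty)$, equal to $1/s$ near $0$ and to $0$ for
$s\geq1/4$. Put
\[
\Psi(x)=\sum_{i<j}\chi\bigl(d(\sigma x_i,\sigma x_j)\bigr).
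\]
This function has properties 1 and 2 of admissibility, and its derivative in
$x_i$ vanishes when $x_i$ is a vertex.

Moreover $|\nabla\Psi|\to\infty$ at $\Delta$. To see this, fix a point
$x^*\in\Delta$ in a product of closed edges and use the coordinates
$y_i=\sigma(x_i)$. The field $V=\sum_i(y_i-y_i^*)\,\partial/\partial y_i$ is
bounded near $x^*$ in the original coordinates. The terms of $\Psi$ that are
singular at $x^*$ are homogeneous of degree $-1$ in $y-y^*$. Hence
$V\Psi=-\Psi+O(1)\to-\infty$ as $x\to x^*$.

Next choose smooth functions $\lambda$ and $\beta$ on $[0,\infty)$ as follows.
Let $\lambda(s)=s^2$ near $0$, with $0<\lambda(s)\leq1$ for $s>0$ and $\lambda$
constant for $s\geq1/4$. Let $\beta(s)=s$ near $0$ and $\beta(s)=0$ for
$s\geq1$. For each vehicle $i$ and vertex $v$, put
\[
\rho=\tfrac14\prod_{j\neq i}\lambda\bigl(d(x_j,v)\bigr),\qquad
b_{i,v}=\pm\rho\,\beta\bigl(d(x_i,v)/\rho\bigr).
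\]
The sign is negative exactly when $x_i$ is on the exit that the table assigns to
the view of the other vehicles. At a tip, the only half-edge counts as the exit.
Where $\rho=0$ we set $b_{i,v}=0$; there $x_i\neq v$, so $b_{i,v}$ vanishes on a
neighborhood.

The functions $b_{i,v}$ are bounded and smooth on products of closed edges away
from $\Delta$. Their gradients are bounded, since $\nabla\rho$, $\beta'$, and
$\beta(s)-s\beta'(s)$ are. When $x_i=v$, the derivative of $b_{i,v}$ in $x_i$ is
$\pm1$, and that of every other $b_{j,w}$ is zero. Thus
$\Phi_0=\Psi+\sum b_{i,v}$ is admissible, and its critical set is compact. All
later changes have compact support and preserve property 3.

\emph{Step 2: lowering the exits.}
Let $\ell(s)$ be the least number of moves from the state $s$ to the goal state,
and let $M>\max\ell$. For each state $s$ other than the goal state, take the
first move of a shortest sequence. Choose a configuration $p_s$ at which this
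move occurs, with the moving vehicle on its junction and the others interior to
edges. For each point $p$ so chosen, let $\ell(p)$ be the value of $\ell$ on the
chamber entered through the exit at $p$. Thus $\ell(p_s)=\ell(s)-1$.

If vehicle $i$ is at the junction $v$ in $p$, let $\psi_p:\Cs\to[0,1]$ be a bump
function with $\psi_p(p)=1$, of the following form. It is the product of a
nonincreasing function of $d(x_i,v)$, constant near $0$, and a smooth bump
function of the other coordinates. Take the supports compact and disjoint, with
the other vehicles interior to edges. Take them so small that, within them,
$\Phi_0$ has positive derivative in $d(x_i,v)$ along each half-edge other than
the exit. For large $A$, put
\[
\Phi_1=\Phi_0-A\sum_p\bigl(M-\ell(p)\bigr)\psi_p .
\]
A critical point in the chamber of $s$ lies either outside all the supports or
on the exit side of one, and in the latter case $\ell(p)=\ell(s)$. Its value is
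therefore at least $\min\Phi_0-A(M-\ell(s))$. But the chamber contains points
near $p_s$ with values close to $\Phi_0(p_s)-A(M-\ell(s)+1)$. For large $A$,
each chamber other than that of $g$ thus has an interior point lower, by a fixed
margin, than all its critical points.

Alter $\Phi_1$ near $g$ so that $g$ is a nondegenerate and strict global
minimum. Then make the function Morse by a small perturbation supported near its
other critical points. There are now finitely many critical points, and each one
other than $g$ has a lower point in the interior of its own chamber.

\emph{Step 3: removing the other minima.}
The interior of a chamber is a product of open simplices, hence convex. Apply
Lemma~\ref{lem:drain} to the local minima other than $g$, one at a time. Take
$\epsilon$ small enough that those remaining still have lower points in their
chambers. The resulting function is admissible and Morse, with finitely many
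critical points and no local minimum except possibly $g$. It attains a global
minimum, at which no vehicle is on a vertex, by property 3. That minimum must be
$g$.
\end{pf}

\begin{thebibliography}{99}

\bibitem{Abrams} A. Abrams, \emph{Configuration spaces and braid groups of
graphs}, Ph.D. thesis, University of California, Berkeley, 2000.

\bibitem{Farber} M. Farber, Configuration spaces and robot motion planning
algorithms, arXiv:1701.02083.

\bibitem{Ghrist} R. Ghrist, Configuration spaces and braid groups on graphs in
robotics, arXiv:math/9905023.

\bibitem{GK} R. Ghrist and D. E. Koditschek, Safe cooperative robot dynamics on
graphs, \emph{SIAM J. Control Optim.} 40 (2002), 1556--1575. Section numbers
refer to arXiv:cs/0002014.

\bibitem{Kelly} F. P. Kelly, \emph{Reversibility and Stochastic Networks},
Wiley, 1979.

\bibitem{KR} D. E. Koditschek and E. Rimon, Robot navigation functions on
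manifolds with boundary, \emph{Adv. Appl. Math.} 11 (1990), 412--442.

\bibitem{KMS} D. Kornhauser, G. Miller, and P. Spirakis, Coordinating pebble
motion on graphs, the diameter of permutation groups, and applications,
\emph{Proc. 25th IEEE Symposium on Foundations of Computer Science} (1984),
241--250.

\bibitem{LEC} A. Lempel, S. Even, and I. Cederbaum, An algorithm for planarity
testing of graphs, in \emph{Theory of Graphs (Rome, 1966)}, Gordon and Breach,
1967, 215--232.

\bibitem{OpenRing} Z. Lin, A.-T. Nguyen, H. Zhang, and Y. Kawahara, OpenRing:
deadlock-free execution of any planner on AGV floors with one-way lanes,
arXiv:2611.27127.

\bibitem{Robbins} H. E. Robbins, A theorem on graphs, with an application to a
problem of traffic control, \emph{Amer. Math. Monthly} 46 (1939), 281--283.

\bibitem{Wilson} R. M. Wilson, Graph puzzles, homotopy, and the alternating
group, \emph{J. Combin. Theory Ser. B} 16 (1974), 86--96.

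\bibitem{Zhang} Y. Zhang, V. Bhatt, M. C. Fontaine, S. Nikolaidis, and J. Li,
Optimization of edge directions and weights for mixed guidance graphs in
lifelong multi-agent path finding, arXiv:2602.23468.

\bibitem{ZhuLin} F. Zhu and F. Lin, On computing universal plans for partially
observable multi-agent path finding, arXiv:2305.16203.

\end{thebibliography}

\end{document}
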